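# Nearly Fair Models Are Near Fair Models: Dimension-Free Guarantees for Learned Fairness Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness asks a model to be Lipschitz in a fair metric, and in practice this metric must be estimated. An arbitrarily small estimation error can make the true Lipschitz constant of the trained model infinite. We prove that, for every fair seminorm and every strongly log-concave population, the $L^2$ distance from a model to the *exactly* fair models is bounded by the root mean square of its local violations. The constant is sharp and depends on neither the dimension nor the seminorm. As a consequence, the fair models of an arbitrary seminorm of Gaussian width $\omega$ on $\mathbb R^d$ can be learned to accuracy $\varepsilon$ from $d\exp(O(\omega^2/\varepsilon^2))$ noisy yes/no comparisons. This is optimal up to the constant in the exponent. We also show that log-concavity alone is not enough: on the cube, the inequality fails by a power of $d$.

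## 1 Introduction

Individual fairness (Dwork et al., 2012) requires that the difference between the scores of two individuals be at most their distance in a task-specific fair metric. Since nobody hands us this metric, Mukherjee, Yurochkin, Banerjee and Sun (2020) proposed a two-stage pipeline. The first stage estimates a Mahalanobis metric from human judgments, by one of two methods called FACE and EXPLORE. The second stage trains a model that is fair for the estimate.

Two questions about this pipeline remain. The first is whether the trained model is fair for the *true* metric. Fair metrics are degenerate, because they ignore sensitive directions. If those directions are estimated with any error, the model can separate individuals at fair distance zero. An error of $\varepsilon$ per unit of Euclidean length gives the obvious slack $\varepsilon|x-x'|$, which is of order $\varepsilon\sqrt d$ for typical individuals. The second question is whether the Mahalanobis form is needed. Without it, estimating distances well enough to control this slack takes exponentially many judgments in $d$ (Section 3.3).

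We answer both questions with one inequality. Let $\mathcal F(N)$ be the set of models that are fair for a seminorm $N$, and let $T_N$ be the set of gradients that such models may have. For a standard Gaussian population, and for every population that is more log-concave, we show that

$$
\min_{h\in\mathcal F(N)}\mathbb E\,(f(X)-h(X))^2\;\le\;\mathbb E\operatorname{dist}(\nabla f(X),T_N)^2. \tag{1}
$$

For $N=0$ this is the Poincaré inequality. In general, it says that an error of $\varepsilon$ in the metric moves the whole class of fair models by at most $\varepsilon$, with no factor $\sqrt d$. A coarse estimate of the metric is therefore enough, and we show that such an estimate can be learned for any seminorm of bounded width from a number of comparisons linear in $d$.

Section 2 describes the setting, the learning method and earlier work. Section 3 states the inequality, its consequences for training, the matching bounds on the number of comparisons, and the counterexample on the cube. Proofs are in the Appendix.

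## 2 Learning fair metrics without a parametric model

We identify an individual with a known embedding $x\in\mathbb R^d$ and consider real-valued models, such as the probability of a favorable decision. The fair metric is $N(x-x')$, where $N$ is a seminorm that absorbs the Lipschitz constant. Examples are Mahalanobis distances $(z^\top\Sigma z)^{1/2}$ with singular $\Sigma$, weighted $\ell_p$ distances, and maxima of the metrics of several experts. The exactly fair models are

$$
\mathcal F(N)=\{h:\ |h(x)-h(x')|\le N(x-x')\text{ for all }x,x'\in\mathbb R^d\}.
$$

Throughout, $|\cdot|$ is the Euclidean norm, $G\sim\mathcal N(0,I_d)$, $g\sim\mathcal N(0,1)$, and $C,c$ denote positive universal constants. We write $\mu\in\mathrm{SLC}(\sigma)$ if $\mu$ is a probability measure with density $e^{-U}$ and $U(x)-|x|^2/(2\sigma^2)$ is convex, possibly taking the value $+\infty$. This class contains every nondegenerate Gaussian with covariance at most $\sigma^2I$, and its restrictions to convex sets.

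### 2.1 Local violations of fairness

Let $T_N=\{w:\langle w,z\rangle\le N(z)\text{ for all }z\}$. This set is compact, convex and symmetric, and $N(z)=\max_{w\in T_N}\langle w,z\rangle$. The *local violation* of a locally Lipschitz model $f$ is defined almost everywhere by

$$
e_f(x)=\operatorname{dist}(\nabla f(x),T_N)=\max_{|u|\le1}\{\langle\nabla f(x),u\rangle-N(u)\}.
$$

A model is fair exactly when $e_f=0$ almost everywhere. We measure how far a seminorm $N'$ exceeds $N$ by

$$
\Delta(N',N)=\max_{|z|\le1}\{N'(z)-N(z)\}=\max_{w\in T_{N'}}\operatorname{dist}(w,T_N).
$$

Every $f\in\mathcal F(N')$ satisfies $e_f\le\Delta(N',N)$.

### 2.2 FACET: Fair Approximation by Comparisons and Estimated Tangents

The learner presents a pair $(x,x')$ and asks whether it is comparable. The correct answer is yes when $N(x-x')\le1$. We assume that answers are independent and that, for some $\beta\in(0,1/2]$,

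$$
\mathbb P(\text{the answer is correct})\ \ge\ \tfrac12+\beta\min\{1,|1-N(x-x')|\}. \tag{2}
$$

Apart from (2), this probability is an arbitrary unknown measurable function of the pair. The scaled logistic model of EXPLORE satisfies (2) with a universal $\beta$, once distance is measured in units in which the two answers are equally likely at distance one.

Our only assumption on $N$ is a bound on its Gaussian width:

$$
\mathbb E\,N(G)\le\omega. \tag{3}
$$

In a standard Gaussian population, the mean fair distance between two random individuals is $\sqrt2\,\mathbb EN(G)$. Scores in $[0,1]$ are unconstrained at distances above one. So bounded $\omega$ is the regime in which fairness constrains typical pairs.

**Algorithm 1 (FACET).** *Input:* integers $m,n$, an odd integer $k$, a range $B>0$, and any base individual $x_0$.

1. For $j\le m$, draw an anchor $Z_j\sim\mathcal N(0,I_d)$.
2. For $j\le m$ and $i\le n$, draw $G_{ji}\sim\mathcal N(0,I_d)$ and $t_{ji}\sim\mathrm{Unif}(0,B)$. Ask $k$ times about the pair $(x_0,\ x_0+(Z_j+G_{ji})/t_{ji})$. Set $\xi_{ji}=1$ if most answers say "incomparable", and $\xi_{ji}=0$ otherwise.
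3. Set $\hat w_j=\frac Bn\sum_{i=1}^n\xi_{ji}G_{ji}$.
4. Return $\hat N(z)=\max_{j\le m}|\langle\hat w_j,z\rangle|$.

The vector $\hat w_j$ estimates an average of gradients of $N$ near $Z_j$, and this average lies in $T_N$. Hence $\hat N$ is, up to estimation error, a lower bound on $N$.

### 2.3 FACET vs FACE and EXPLORE

FACE and EXPLORE can use naturally occurring pairs, but they assume a quadratic metric and a specific model for the judgments. FACET needs neither assumption, but it uses constructed pairs. It also does not try to reproduce typical distances: $\hat N$ has only $m$ linear pieces, and $m$ will not depend on $d$. The guarantees of Sections 3.1 and 3.2 apply to all three methods.

### 2.4 Related work

**Metric learning.** Mukherjee et al. (2020) prove operator norm bounds for FACE and EXPLORE. Their downstream guarantee builds on Yurochkin et al. (2020). It bounds a distributionally robust loss gap, and the error in the metric enters multiplied by the squared diameter of the data. Maity et al. (2021) bound the effect of a misspecified metric on an audit statistic. Olson et al. (2026) estimate low-rank Mahalanobis metrics from triplets and study the downstream model in experiments. Ilvento (2019) introduced the idea of learning a *submetric*, which FACET follows. She treats general metrics, assumes that distance thresholds are learnable, and measures utility by the distances preserved.

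**Enforcing individual fairness.** Rothblum and Yona (2018) and Kim et al. (2018) relax fairness to most pairs or to averages over sets of pairs. Gillen et al. (2018), Jung et al. (2019) and Bechavod et al. (2020) replace the metric with feedback from auditors and compete with a given class of models. We compete with all fair functions and control all pairs, at the price of assumptions on the population.

**Gradient constraints.** Müller (1999) showed qualitatively that functions whose gradients approach a compact convex set in the mean can be modified so that they approach it uniformly. The closest quantitative result that we know is the directed Poincaré inequality of Ferreira Pinto (2024). It is the analogue of (1) on the cube for the constraint $\nabla f\ge0$, and it is proved one coordinate at a time. Our proof uses the needle decomposition of Klartag (2017) and Cavalletti and Mondino (2017), in the form given by Ohta (2018). The new step is to decompose along the transport rays of the nearest fair model, taken in the *fair* norm, while measuring curvature in the *Euclidean* norm.

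**Sparsifying norms.** De et al. (2026) and Nadimpalli (2026) approximate a given support function in Gaussian space by a maximum of few affine functions. Nadimpalli obtains $\exp(O(\omega^2/\varepsilon^2))$ pieces from a Sudakov net and the Brascamp–Lieb inequality on convex cells, an argument close in spirit to ours. We approximate all functions that are Lipschitz for the seminorm, and we learn the approximation from noisy answers. Random linear probes of convex bodies (Brieden et al., 2001) and Gaussian gradient estimates (Nesterov and Spokoiny, 2017) are standard tools.

## 3 Theoretical properties of learned fair metrics

### 3.1 From local violations to exact fairness

**Theorem 1.** *Let $\mu\in\mathrm{SLC}(\sigma)$, let $N$ be any seminorm, and let $f$ be locally Lipschitz with $e_f\in L^2(\mu)$. Let $h$ be the nearest point to $f$ in $\mathcal F(N)$, in the norm of $L^2(\mu)$.*

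*(a) We have $\|f-h\|_{L^2(\mu)}\le\sigma\|e_f\|_{L^2(\mu)}$.*

*(b) If $e_f\le\varepsilon$ almost everywhere, then for all $t\ge0$,*
$$\mu\big(|f-h|>\sigma\varepsilon(1+t)\big)\le\mathbb P(|g|>t)\le e^{-t^2/2}.$$

*(c) If $\mu=\mathcal N(0,\sigma^2I)$ and $f$ is linear, then equality holds in (a), for every $N$.*

The right side of (a) is an average over single individuals, so it can be estimated from gradients or used as a training penalty. The model $h$ on the left satisfies the fairness constraint for every pair, with no slack and no increase in the Lipschitz constant. Part (b) shows that the changes needed to pass from $f$ to $h$ are not concentrated on a small group.

### 3.2 Training with a learned metric

**Corollary 2.** *Let $\mu\in\mathrm{SLC}(\sigma)$, let $N,N'$ be seminorms, and put $\Delta=\Delta(N',N)$. For every $f\in\mathcal F(N')$ there is $h\in\mathcal F(N)$ with the following properties.*

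*(a) $\|f-h\|_{L^2(\mu)}\le\sigma\Delta$. If $\mu=\mathcal N(0,\sigma^2I)$, some $f\in\mathcal F(N')$ is at distance exactly $\sigma\Delta$ from $\mathcal F(N)$.*

*(b) For every distribution $P$ with $\mathrm{KL}(P\|\mu)\le K$, we have $\|f-h\|_{L^2(P)}\le3\sigma\Delta\sqrt{1+K}$.*

*Moreover, for each $\delta\in(0,1)$ there is a set of $\mu$-measure at least $1-\delta$ in which every pair satisfies*

$$
|f(x)-f(x')|\le N(x-x')+2\sigma\Delta\big(1+\sqrt{2\log(1/\delta)}\big).
$$

Taking $N'$ to be the learned metric bounds the loss of fairness. Exchanging the two metrics bounds the loss of accuracy. For a standard Gaussian population, part (a) is an isometry: the Hausdorff distance in $L^2$ between $\mathcal F(N)$ and $\mathcal F(N')$ equals $\max_{|z|\le1}|N(z)-N'(z)|$.

For the projection matrices of FACE, $\Delta\le\|\hat\Sigma-\Sigma_0\|_{op}$. For the general matrices of EXPLORE, $\Delta\le\|\hat\Sigma-\Sigma_0\|_{op}^{1/2}$. Existing operator norm bounds therefore control the distance to exact fairness with no dependence on the diameter.

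Part (b) covers populations that are not log-concave. For example, let $X=Au+W$. Here $u\in\mathbb R^{k_0}$ is any centered isotropic vector of sensitive attributes, possibly discrete, and $W\sim\mathcal N(0,C_0)$ is independent of $u$, with $C_0\succeq s^2I$. Take $\mu=\mathcal N(0,AA^\top+C_0)$. Convexity of relative entropy gives

$$
\mathrm{KL}(P\|\mu)\le\tfrac12\log\frac{\det(AA^\top+C_0)}{\det C_0}\le\frac{k_0}2\log\Big(1+\frac{\|A\|_{op}^2}{s^2}\Big),
$$

which does not involve $d$.

### 3.3 Learning from pairwise comparisons

**Theorem 3.** *Assume (2) and (3). Let $0<\tau\le\varepsilon\le\omega$ and $0<\delta\le1/2$. With $m=\lceil e^{C\omega^2/\varepsilon^2}\log(2/\delta)\rceil$ and suitable $n,k,B$, FACET asks*

$$
Q\le d\,\beta^{-2}\delta^{-3}(\omega/\tau)^5\exp(C'\omega^2/\varepsilon^2)
$$

*non-adaptive questions, where $C'$ is universal, and uses $O(dQ)$ arithmetic operations. With probability at least $1-\delta$,*

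$$
N(z)-\varepsilon|z|\le\hat N(z)\le N(z)+\tau|z|\qquad\text{for all }z\in\mathbb R^d. \tag{4}
$$

The parameter $\tau$ governs fairness and has polynomial cost. The parameter $\varepsilon$ governs accuracy and has exponential cost, but by Corollary 2 it need not shrink with $d$.

To state the guarantee for the whole pipeline, let $\ell(a,y)\in[0,1]$ be a loss that is 1-Lipschitz in $a\in[0,1]$, and put $R(h)=\mathbb E\,\ell(h(X),Y)$. Suppose that the law $P$ of $X$ satisfies $\mathrm{KL}(P\|\mu)\le K$ for some $\mu\in\mathrm{SLC}(\sigma)$. Put $\sigma_K=3\sigma\sqrt{1+K}$.

**Corollary 4.** *Suppose that (4) holds. Let $\hat h$ minimize the empirical risk on an independent labeled sample, among $[0,1]$-valued members of $\mathcal F(\hat N)$. Then:*

1. *$|\hat h(x)-\hat h(x')|\le N(x-x')+\tau|x-x'|$ for all $x,x'$.*
2. *$\hat h$ is within $\sigma_K\tau$ of an exactly fair model in $L^2(P)$.*
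3. *For $\eta>0$, with probability at least $1-\delta$,*
$$R(\hat h)\le\inf\{R(h):h\in\mathcal F(N),\ 0\le h\le1\}+\sigma_K\varepsilon+\eta,$$
*once the labeled sample exceeds a size that depends only on $m,\sigma\omega,K,\eta,\delta$.*

For a convex loss, $\hat h$ is obtained from a convex program in the fitted values, followed by a Lipschitz extension. With the other parameters fixed, the pipeline thus runs in time polynomial in $d$ and $1/\tau$. It needs no human input at test time, and it competes with every fair function.

The next result shows that the number of comparisons is essentially optimal.

**Theorem 5.** *Let $\mu=\mathcal N(0,I_d)$ and $6\le\omega/\varepsilon\le\sqrt d$. Consider a randomized procedure that adaptively asks at most $Q$ yes/no questions of any kind about $N$, receives truthful answers, and returns a set of models. Suppose that for every $N$ satisfying (3), with probability at least $1/2$, this set is within Hausdorff distance $\varepsilon$ of $\mathcal F(N)$ in $L^2(\mu)$. Then*

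$$
Q+1\ge\frac d{100}\exp\Big(\frac{\omega^2}{50\varepsilon^2}\Big).
$$

Together with Theorem 3 for $\tau=\varepsilon$, this shows that the number of comparisons is $d\exp(\Theta(\omega^2/\varepsilon^2))$, up to constant factors, for fixed $\beta$ and $\delta$.

The case $\omega=1$, $\varepsilon=d^{-1/2}$ is instructive. It shows that estimating all distances to within an additive constant, at the typical Euclidean scale $\sqrt d$, takes $e^{cd}$ answers. The fair models can be learned to constant accuracy from $O(d)$ answers.

### 3.4 Log-concavity alone is not enough

One might expect Theorem 1 to hold for all isotropic log-concave populations. For $N=0$, this is the Kannan–Lovász–Simonovits conjecture, whose proof was recently announced (see Balasubramanian and Kasiviswanathan, 2026, and the concurrent work cited there). The expectation fails even for a product measure.

**Theorem 6.** *For all large $d$, there are a seminorm $N$ on $\mathbb R^d$ and a model $f\in\mathcal F(N+|\cdot|)$ such that*

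$$
\inf_{h\in\mathcal F(N)}\int_{[0,1]^d}|f-h|\,dx\ \ge\ c\,d^{1/55}.
$$

Here $e_f\le1$ everywhere. The cube satisfies dimension-free Poincaré and logarithmic Sobolev inequalities, so neither of these can replace the curvature assumption in Theorem 1.

## 4 Summary and discussion

For strongly log-concave populations, the class of individually fair models depends on the fair seminorm in a Lipschitz way, with a sharp constant that is free of the dimension. This justifies training with a learned metric. It also removes the need for a Mahalanobis model when the width is bounded.

The results have limits. The embedding is assumed known and the outputs are scalar. The exactly fair model in Corollary 4 is shown to exist but is not computed, since it depends on the unknown metric. FACET has not been tested with human annotators, and its constants are large. Our bound on the number of labels is free of $d$ but doubly exponential in $\omega^2/\varepsilon^2$. We leave open the case of vector outputs with the Euclidean norm, and the correct power of $d$ for log-concave populations.

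## A Proofs of the results of Section 3

### A.1 Proof of Theorem 1

Call a norm *regular* if it is smooth away from zero and the Hessian of its square is positive definite there. For a regular norm $N$ and $h\in\mathcal F(N)$, a *ray* is a maximal nondegenerate oriented interval of a line on which $h(x')-h(x)=N(x'-x)$ whenever $x'$ follows $x$. We use the following result.

**Theorem A.1** (Ohta, 2018, Theorem 1.1, for a normed space). *Let $N$ be regular, let $h\in\mathcal F(N)$, and let $\mathfrak m=\mathcal N(0,s^2I)$. The points lying on more than one ray form a null set. On the set $\mathcal T$ of points lying on exactly one ray, there is a disintegration*

$$\mathfrak m|_{\mathcal T}=\int\mathfrak m_\gamma\,\mathfrak v(d\gamma).$$

*For almost every ray $\gamma$, the measure $\mathfrak m_\gamma$ is a probability measure on $\gamma$ with a log-concave density with respect to length.*

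Ohta's hypothesis $\mathrm{Ric}_\infty\ge0$ holds here because geodesics are straight lines, a normed space is flat, and $\mathfrak m$ has a smooth log-concave density.

The following lemma handles a single ray.

**Lemma A.2.** *Let $\nu\in\mathrm{SLC}(\sigma)$ be a measure on $\mathbb R$. Let $r,e\in L^2(\nu)$, where $r$ is locally Lipschitz, $e\ge0$, and $r'\le e$ holds $\nu$-almost everywhere. Suppose that*

$$
\int r\,d\nu=0\qquad\text{and}\qquad\int_{(t,\infty)}r\,d\nu\ge0\quad\text{for all }t. \tag{5}
$$

*Then $\|r\|_{L^2(\nu)}\le\sigma\|e\|_{L^2(\nu)}$. If $e\le\varepsilon$, then also $\nu(|r|>\sigma\varepsilon(1+t))\le\mathbb P(|g|>t)$ for all $t\ge0$.*

*Proof.* The increasing map $S$ that sends $\mathcal N(0,1)$ to $\nu$ is $\sigma$-Lipschitz (Caffarelli, 2000). Replacing $r$ by $r\circ S$ and $e$ by $\sigma\,e\circ S$ preserves the hypotheses. So we may assume that $\nu=\mathcal N(0,1)$ and $\sigma=1$.

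Let $A$ be the primitive of $e$ with mean zero. The Gaussian Poincaré inequality gives $\|A\|_2\le\|e\|_2$. The function $A-r$ is nondecreasing and lies in $L^2(\nu)$.

A bounded continuous nondecreasing function is a constant plus a nonnegative mixture of indicators of half-lines $(t,\infty)$. By (5) and truncation, $\int r(A-r)\,d\nu\ge0$. Hence

$$\|r\|_2^2\le\int rA\,d\nu\le\|r\|_2\|e\|_2,$$

which is the first claim.

Now suppose that $e\le\varepsilon$. For $s\le t$ we have $r(t)\le r(s)+\varepsilon(t-s)$. Average this over $s\sim\nu$ conditioned on $s\le t$. By (5), the average of $r(s)$ is nonpositive. With $\phi$ and $\Phi$ the Gaussian density and distribution function, we obtain

$$
r(t)\le\varepsilon\Big(t+\frac{\phi(t)}{\Phi(t)}\Big)\le\varepsilon(1+|t|).
$$

The last step uses $\phi(t)/\Phi(t)\le1$ for $t\ge0$, and the Mills ratio bound $\phi(t)/\Phi(t)\le1+|t|$ for $t<0$. Averaging over $s\ge t$ in the same way gives $r(t)\ge-\varepsilon(1+|t|)$. This proves the second claim. ∎

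*Proof of Theorem 1.* Since $|\nabla f|\le e_f+\max_{w\in T_N}|w|$, the Poincaré inequality for $\mu$ gives $f\in L^2(\mu)$. The set $\mathcal F(N)$ is convex, and it is closed in $L^2(\mu)$ by the Arzelà–Ascoli theorem. So $h$ exists and is unique $\mu$-almost everywhere.

**Step 1: reduction to regular norms.** Choose regular norms $N_j$ with $N\le N_j\le N+|\cdot|/j$, and let $h_j$ be the nearest point to $f$ in $\mathcal F(N_j)$. The local violation of $f$ for $N_j$ is at most $e_f$. Also $\|f-h_j\|_2\le\|f-h\|_2$, because $\mathcal F(N)\subset\mathcal F(N_j)$.

The $h_j$ are uniformly Lipschitz and bounded in $L^2(\mu)$. So a subsequence converges locally uniformly to some $h_\infty\in\mathcal F(N)$. Fatou's lemma gives $\|f-h_\infty\|_2\le\|f-h\|_2$, and hence $h_\infty=h$ $\mu$-almost everywhere. By Fatou's lemma again, (a) and (b) pass to the limit. From now on, $N$ is regular.

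**Step 2: the nearest fair model is a transport potential.** Put $r=f-h$, and assume that $r$ is not zero in $L^2(\mu)$. The projection property gives

$$\int r(h'-h)\,d\mu\le0\qquad\text{for all }h'\in\mathcal F(N).$$

Taking $h'=h\pm1$ shows that $\int r\,d\mu=0$. Thus $r_-\mu$ and $r_+\mu$ have equal mass, and they have finite first moments by Cauchy–Schwarz. Moreover, $h$ maximizes $\int h'\,d(r_+\mu-r_-\mu)$ over $\mathcal F(N)$.

By Kantorovich–Rubinstein duality, there is a coupling $\pi$ of $r_-\mu$ and $r_+\mu$ such that

$$
h(x')-h(x)=N(x'-x)\qquad\text{for }\pi\text{-almost every }(x,x').
$$

The marginals are mutually singular, so $x\ne x'$ almost surely, and the segment from $x$ to $x'$ lies in a ray. The marginals are absolutely continuous, so Theorem A.1 gives $x,x'\in\mathcal T$ almost surely. In particular, $r=0$ $\mu$-almost everywhere outside $\mathcal T$.

**Step 3: Euclidean curvature on the rays.** Fix $\sigma'>\sigma$, and define $s$ by $\sigma^{-2}-s^{-2}=\sigma'^{-2}$. Apply Theorem A.1 with this $s$, and multiply each $\mathfrak m_\gamma$ by $d\mu/d\mathfrak m$. After normalization we obtain

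$$
\mu|_{\mathcal T}=\int\mu_\gamma\,\mathfrak q(d\gamma),
$$

where the $\mu_\gamma$ are probability measures and $\mathfrak q$ has mass at most one.

The function $-\log(d\mu/d\mathfrak m)-|x|^2/(2\sigma'^2)$ is convex, and $\mathfrak m_\gamma$ is log-concave. Hence, when $\gamma$ is parametrized by *Euclidean* arclength, $\mu_\gamma\in\mathrm{SLC}(\sigma')$.

**Step 4: the hypotheses of Lemma A.2.** For a measurable family of rays and $a\in[-\infty,\infty)$, let $A$ be the set of points of $\mathcal T$ that lie on these rays and satisfy $h>a$. For $\pi$-almost every pair, $x\in A$ implies $x'\in A$. Therefore

$$
\int_Ar\,d\mu=\pi(x'\in A)-\pi(x\in A)\ge0,
$$

with equality when $a=-\infty$. The family of rays is arbitrary. So for almost every $\gamma$ we have $\int r\,d\mu_\gamma=0$, and $\int_{\{h>a\}}r\,d\mu_\gamma\ge0$ for all rational $a$. By continuity this holds for all $a$. Since $h$ increases strictly along $\gamma$, this is (5).

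Let $u$ be the Euclidean unit direction of $\gamma$. For almost every $\gamma$, the function $f$ is differentiable $\mu_\gamma$-almost everywhere, and $r,e_f\in L^2(\mu_\gamma)$. The derivative of $r$ along the ray is

$$
\langle\nabla f,u\rangle-N(u)\le e_f.
$$

So Lemma A.2 applies on almost every ray. Integrating its conclusions against $\mathfrak q$ gives (a) and (b) with $\sigma'$ in place of $\sigma$. Now let $\sigma'\downarrow\sigma$.

**Step 5: sharpness.** Let $X\sim\mathcal N(0,\sigma^2I)$ and $f(x)=\langle v,x\rangle$. Bessel's inequality and Gaussian integration by parts give

$$
\|f-h\|_2\ge\big|\mathbb E[(f-h)(X)\,X/\sigma]\big|=\sigma\,|v-\mathbb E\nabla h(X)|\ge\sigma\operatorname{dist}(v,T_N),
$$

because $\mathbb E\nabla h(X)\in T_N$. This proves (c). ∎

### A.2 Proof of Corollary 2

We may assume $\Delta>0$. Since $e_f\le\Delta$, the bound in (a) follows from Theorem 1(a). For equality, apply Theorem 1(c) to $f(x)=\langle v,x\rangle$, where $v\in T_{N'}$ is farthest from $T_N$.

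By Theorem 1(b), the variable $|f-h|/(\sigma\Delta)$ is stochastically dominated under $\mu$ by $1+|g|$. Hence

$$
\mathbb E_\mu\exp\frac{(f-h)^2}{8\sigma^2\Delta^2}\le\mathbb E\exp\frac{1+g^2}4=\sqrt2\,e^{1/4}<2.
$$

The Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^\psi$ now gives $\mathbb E_P(f-h)^2\le8\sigma^2\Delta^2(K+\log2)$. This proves (b).

For the last claim, take the set on which $|f-h|\le\sigma\Delta(1+\sqrt{2\log(1/\delta)})$ and use the triangle inequality. ∎

### A.3 Proof of Theorem 3

Write $T=T_N$, and let $Z,G$ be independent standard Gaussian vectors. For $w\in T$ we have $N(G)\ge|\langle w,G\rangle|$. So (3) gives $|w|\le\sqrt{\pi/2}\,\omega$, and $N$ is Lipschitz with this constant. Define

$$
w(x)=\mathbb E\,\nabla N(x+G)=\mathbb E\,[N(x+G)\,G].
$$

Gradients of $N$ lie in the convex set $T$, so $w(x)\in T$. Put $\eta=\varepsilon/4$.

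**Step 1: one anchor and one direction.** Fix a unit vector $v$, and put $Y(x)=N(v)-\langle w(x),v\rangle\ge0$. Let $\lambda=2\sqrt2\,\omega/\eta$. By convexity,

$$
\lambda\langle\nabla N(\lambda v+Z+G),v\rangle\ge N(\lambda v+Z+G)-N(Z+G)
$$

almost surely. By Jensen's inequality and (3), the right side has mean at least $\lambda N(v)-\sqrt2\,\omega$. So $\mathbb EY(Z+\lambda v)\le\eta/2$, and Markov's inequality gives $\mathbb P(Y(Z+\lambda v)\le\eta)\ge1/2$.

The density of $Z+\lambda v$ with respect to the law of $Z$ has second moment $e^{\lambda^2}$. By Cauchy–Schwarz,

$$
\mathbb P(Y(Z)\le\eta)\ge p:=\tfrac14\exp(-8\omega^2/\eta^2). \tag{6}
$$

**Step 2: all directions.** Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) states that an $\eta$-separated subset $S$ of $T$ satisfies $\eta\sqrt{\log|S|}\le C\,\mathbb EN(G)$. Take a maximal such set. It is an $\eta$-net of $T$, with $\log|S|\le C\omega^2/\eta^2$. Let $s_j\in S$ be nearest to $w(Z_j)$.

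Call a nonempty set $J\subset S$ *deficient* if some unit vector $v_J$ satisfies

$$\max_{s\in J}\langle s,v_J\rangle<N(v_J)-2\eta.$$

If all $s_j$ lie in a fixed deficient $J$, then $\langle w(Z_j),v_J\rangle<N(v_J)-\eta$ for all $j$. By (6), this has probability at most $e^{-pm}$. So $\{s_1,\dots,s_m\}$ is deficient with probability at most $2^{|S|}e^{-pm}$, which is at most $\delta/2$ for our choice of $m$. Outside this event,

$$
\max_j\langle w(Z_j),v\rangle\ge N(v)-3\eta\qquad\text{for all unit }v. \tag{7}
$$

**Step 3: estimating the tangents.** Let $a(z)=B\,\mathbb P(\xi_{ji}=1\mid Z_j+G_{ji}=z)$. If all majorities were correct, $a(z)$ would equal $\min\{N(z),B\}$.

At scale $t\in(0,B)$, each answer is correct with probability at least $\frac12+\beta\min\{1,|t-N(z)|/B\}$. Hoeffding's inequality gives

$$
\big|a(z)-\min\{N(z),B\}\big|\le Be^{-2k\beta^2}+\int_{\mathbb R}e^{-2k\beta^2s^2/B^2}\,ds\le\frac{2B}{\beta\sqrt k}.
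$$

Given $Z_j$, the vector $\hat w_j$ has mean $\mathbb E_G[a(Z_j+G)G]$ and total variance at most $B^2d/n$. Bessel's inequality bounds its squared bias by $\mathbb E_G(a-N)^2(Z_j+G)$. Therefore

$$
\mathbb E|\hat w_j-w(Z_j)|^2\le\frac{B^2d}n+\frac{8B^2}{\beta^2k}+2\,\mathbb E\big(N(Z+G)-B\big)_+^2.
$$

By Gaussian concentration, the last term is at most $C\omega^2e^{-cB^2/\omega^2}$.

Put $\Lambda=m\omega^2/(\delta\tau^2)\ge2$. For large enough constants $C_1$ and then $C_2$, take

$$
B=C_1\omega\sqrt{\log\Lambda},\qquad n=\lceil C_2\,d\Lambda\log\Lambda\rceil,
$$

and let $k$ be the least odd integer above $C_2\beta^{-2}\Lambda\log\Lambda$. Each of the three terms is then at most $\omega^2/(100\Lambda)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\max_j|\hat w_j-w(Z_j)|\le\tau/4\le\eta. \tag{8}
$$

Since $\pm w(Z_j)\in T$, (8) gives the upper bound in (4). Together, (7) and (8) give the lower bound. Finally,

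$$
Q=mnk\le Cd\beta^{-2}m\Lambda^{5/2}=Cd\beta^{-2}m^{7/2}(\omega/\tau)^5\delta^{-5/2}.
$$

Since $\log^{7/2}(2/\delta)\le C\delta^{-1/2}$, this is at most the stated bound. ∎

### A.4 Proof of Corollary 4

Claim 1 is the upper bound in (4). Claim 2 follows from Corollary 2(b), because $\Delta(\hat N,N)\le\tau$.

We also have $\Delta(N,\hat N)\le\varepsilon$. So every $[0,1]$-valued $h\in\mathcal F(N)$ is within $\sigma_K\varepsilon$ in $L^2(P)$ of a member of $\mathcal F(\hat N)$. Clipping this member to $[0,1]$ keeps it in $\mathcal F(\hat N)$ and does not increase the distance. Its risk is at most $R(h)+\sigma_K\varepsilon$.

It remains to prove uniform convergence of the empirical risk. Let $W$ be the matrix with rows $\hat w_j$. Every $[0,1]$-valued member of $\mathcal F(\hat N)$ has the form $H(Wx)$, where $H:\mathbb R^m\to[0,1]$ is 1-Lipschitz for the maximum norm.

By (4), $|\hat w_j|\le3\omega$. Corollary 2(b), with the zero seminorm in the role of $N$, shows that each $\langle\hat w_j,X\rangle$ is within $3\sigma_K\omega$ of a constant in $L^2(P)$. So, with probability at least $1-\eta/10$, the vector $WX$ lies in a cube whose side depends only on $m$, $\sigma_K\omega$ and $\eta$.

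On this cube, the functions $H$ have a finite $(\eta/10)$-net in the uniform norm, whose size depends on the same parameters. Apply Hoeffding's inequality to the losses of the functions in the net and to the indicator of the cube. A union bound proves claim 3. ∎

### A.5 Proof of Theorem 5

Two independent uniform unit vectors satisfy $|\langle v,v'\rangle|>1/2$ with probability at most $2e^{-d/8}$. By a union bound, there is a set $\mathcal V$ of $\lfloor e^{d/16}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value.

Put $M=\lfloor\frac12\exp(\omega^2/(50\varepsilon^2))\rfloor$. The assumptions on $\omega/\varepsilon$ give

$$M\ge\tfrac14\exp\big(\omega^2/(50\varepsilon^2)\big)\qquad\text{and}\qquad|\mathcal V|/M\ge e^{d/25}.$$

For each $M$-element set $S\subset\mathcal V$, define $N_S(z)=5\varepsilon\max_{v\in S}|\langle v,z\rangle|$. Then $\mathbb EN_S(G)\le5\varepsilon\sqrt{2\log(2M)}\le\omega$.

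If $v\in S\setminus S'$, then $N_S(v)-N_{S'}(v)\ge5\varepsilon/2$. By Corollary 2(a), the classes $\mathcal F(N_S)$ are more than $2\varepsilon$ apart in Hausdorff distance. So each output is correct for at most one $S$.

For each value of its random seed, the procedure has at most $2^Q$ possible outputs. Averaging over $S$ and the seed gives

$$
2^Q\ge\frac12\binom{|\mathcal V|}M\ge\frac12e^{Md/25}.
$$

Hence $Q+1\ge Md/25$. ∎

### A.6 Proof of Theorem 6

We partition a constant fraction of the cube into long segments. We then construct a seminorm whose optimal transport is forced to follow them. Fix $L\ge1$, and put $D=24^L$ and $\rho=3\sqrt2/4>1$.

**Step 1: long segments.** For $x\in[0,1]^D$ and a nonempty set $S$ of coordinates, the *chord* of $x$ along $S$ consists of the points $x+t\mathbf 1_S$ in the cube. The admissible $t$ form an interval of length

$$
s_x(S)=1-\max_{i\in S}x_i+\min_{i\in S}x_i.
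$$

Index the coordinates by the leaves of a complete 24-ary tree of height $L$. Split the children of each internal node into 12 ordered pairs, listed in a fixed order. Given $x$, we declare nodes *alive* and assign sets to them recursively.

- Every leaf $i$ is alive, with $S_i=\{i\}$.
- The *candidates* of a node $v$ at height $k\ge1$ are the sets $S_a\cup S_b$, for those pairs $(a,b)$ of its children that are both alive.
- The node $v$ is alive if some candidate $S$ has $s_x(S)\ge(3/4)^k$. In that case $S_v$ is the first such candidate, and $|S_v|=2^k$.

For $1\le k\le L$, let $V_k(x)$ be the span of the indicator vectors of all candidates at height $k$. When the root is alive, write $S(x)$ for its set, and let $V_{L+1}(x)$ be the span of $\mathbf 1_{S(x)}$.

Candidates at a given height are disjoint, and $V_{k+1}(x)\subset V_k(x)$. Adding a vector that is constant on $S$ does not change $s_x(S)$. Induction on the height therefore gives the following invariance.

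> (∗) Let $k\le L$. If $x,x'$ lie in the cube and $x'-x\in V_k(x)$, then $x$ and $x'$ have the same alive nodes and sets up to height $k$. In particular, $V_j(x')=V_j(x)$ for $j\le k+1$, whenever these spaces are defined.

We claim that, for uniform $x$, every node is alive with probability at least $1/2$. This is clear for leaves.

Consider two paired alive siblings $a,b$ at height $k-1$. Apply (∗) within each of their subtrees. It shows that the event "$a$ is alive with set $S$" is a union of chords along $S$, and likewise for $b$. Condition on both sets and both chords, and let $p\le q$ be the two interval lengths, labeled so that $p$ belongs to $a$. By Fubini's theorem, $\alpha=\min_{S_a}x_i$ and $\alpha'=\min_{S_b}x_i$ are then independent and uniform on $[0,p]$ and $[0,q]$. Moreover,

$$
s_x(S_a\cup S_b)=\min\{\alpha,\alpha'\}+\min\{p-\alpha,q-\alpha'\}=p-\operatorname{dist}\big(\alpha',[\alpha,\alpha+q-p]\big).
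$$

For each $\alpha$, the set of $\alpha'\in[0,q]$ for which this distance is at most $p/4$ has length at least $q-p+p/4\ge q/4$. So, with conditional probability at least $1/4$, we have $s_x(S_a\cup S_b)\ge3p/4\ge(3/4)^k$.

By induction, each pair succeeds with probability at least $1/16$, and the 12 pairs are independent. The parent is alive with probability at least $1-(15/16)^{12}>1/2$. This proves the claim.

**Step 2: two measures.** Let $\Omega_0$ be the set of $x$ for which the root is alive and $x$ lies in the lower half of its chord along $S(x)$. Its volume is at least $1/4$. The map

$$
\Theta(x)=x+\tfrac12s_x(S(x))\,\mathbf 1_{S(x)}
$$

sends $\Omega_0$ onto the upper halves of the chords. Up to null sets, it is injective and preserves volume.

Add coordinates $y_1,\dots,y_{L+1}\in[0,1]^2$, so that the total dimension is $d_L=D+2L+2$. Only finitely many subspaces $V$ occur as some $V_k(x)$. Assign to them distinct unit vectors $a_V$ in the open positive quadrant of $\mathbb R^2$.

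Put $\theta=1/(10(L+1))$. Let $\nu_0$ be uniform on $\Omega_0\times[0,1-\theta]^{2L+2}$, and let $\nu_1$ be its image under

$$
\big(x,(y_k)_k\big)\mapsto\big(\Theta(x),\ (y_k+\theta a_{V_k(x)})_k\big).
$$

Both measures have density at most 5 on $[0,1]^{d_L}$. Let $\pi^*$ be the coupling given by this map.

**Step 3: forcing the transport.** For $1\le k\le L+1$, define a seminorm on displacements $(z,y)$ by

$$
N_k(z,y)=\max_V\big\{\operatorname{dist}(z,V)+\Lambda|\langle a_V,y_k\rangle|\big\}.
$$

Choose $\Lambda$ so large that

$$\sqrt D+\Lambda\theta\max_{V\ne V'}|\langle a_V,a_{V'}\rangle|\le\Lambda\theta.$$

Since $\Theta(x)-x\in V_k(x)$, every displacement of $\pi^*$ then has $N_k$-length exactly $\Lambda\theta$.

Let $c_k(\pi)$ be the mean $N_k$-length of the displacement under $\pi$. Let $\Pi_0$ be the set of all couplings of $\nu_0$ and $\nu_1$, and let $\Pi_k$ be the set of minimizers of $c_k$ in $\Pi_{k-1}$. We show by induction that $\pi^*\in\Pi_k$, and that $x'-x\in V_k(x)$ almost surely under every $\pi\in\Pi_k$.

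Take $\pi\in\Pi_{k-1}$. Then $V_k(x')=V_k(x)$ almost surely. For $k=1$ this holds because $V_1$ does not depend on $x$, and for $k>1$ it follows from (∗). Choosing $V=V_k(x)$ in the maximum gives

$$
c_k(\pi)\ge\int\operatorname{dist}(x'-x,V_k(x))\,d\pi+\Lambda\Big(\int\langle a_{V_k(x')},y_k'\rangle\,d\nu_1-\int\langle a_{V_k(x)},y_k\rangle\,d\nu_0\Big).
$$

The bracket does not depend on $\pi$. Computing it with $\pi^*$ shows that it equals $\theta$. Since $c_k(\pi^*)=\Lambda\theta$, the coupling $\pi^*$ is a minimizer, and every minimizer makes the first integral vanish. This completes the induction.

Let $\mathcal E(\pi)$ be the mean Euclidean length of the displacement. For $\pi\in\Pi_{L+1}$ we have $S(x')=S(x)$ almost surely. So $\int\langle\mathbf 1_{S(x)},x'-x\rangle\,d\pi$ depends only on the marginals. Computing it with $\pi^*$ gives

$$
\mathcal E(\pi)\ge2^{-L/2}\int\langle\mathbf 1_{S(x)},x'-x\rangle\,d\pi\ge\tfrac12\,2^{L/2}(3/4)^L=\tfrac12\rho^L. \tag{9}
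$$

**Step 4: a single seminorm.** The sets $\Pi_k$ are weakly compact, and $c_k$ and $\mathcal E$ are weakly continuous. For any continuous functional $b$, compactness gives

$$
\min_{\Pi_{k-1}}(\lambda c_k+b)-\lambda\min_{\Pi_{k-1}}c_k\ \longrightarrow\ \min_{\Pi_k}b\qquad\text{as }\lambda\to\infty.
$$

Write $\operatorname{gap}(\Pi,b)=\min_\Pi(b+\mathcal E)-\min_\Pi b$. Applying the limit to $b+\mathcal E$ and to $b$, we obtain

$$\operatorname{gap}(\Pi_{k-1},\lambda c_k+b)\to\operatorname{gap}(\Pi_k,b).$$

By (9), $\operatorname{gap}(\Pi_{L+1},0)\ge\rho^L/2$. So we can choose positive numbers $\lambda_{L+1},\dots,\lambda_1$, in this order, such that $N=\sum_k\lambda_kN_k$ satisfies

$$
W_{N+|\cdot|}(\nu_0,\nu_1)-W_N(\nu_0,\nu_1)\ge\rho^L/4.
$$

Here $W_N$ denotes the optimal transport cost for $N$.

By Kantorovich–Rubinstein duality, some $f\in\mathcal F(N+|\cdot|)$ satisfies $\int f\,d(\nu_1-\nu_0)=W_{N+|\cdot|}(\nu_0,\nu_1)$. Every $h\in\mathcal F(N)$ satisfies $\int h\,d(\nu_1-\nu_0)\le W_N(\nu_0,\nu_1)$. Hence

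$$
\frac{\rho^L}4\le\int(f-h)\,d(\nu_1-\nu_0)\le5\int_{[0,1]^{d_L}}|f-h|\,dx.
$$

For general $d$, take the largest $L$ with $d_L\le d$, and let $N$ and $f$ ignore the remaining coordinates. The bound then holds on every slice. Since $\log\rho/\log24>1/55$, we have $\rho^L\ge c\,d^{1/55}$, which proves the theorem. ∎
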